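# FSW-GNN Revisited: Polynomial Distortion at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The strongest message passing neural networks (MPNNs) separate exactly the graphs that the Weisfeiler–Leman (WL) test separates. FSW-GNN is in addition bi-Lipschitz with respect to the doubly stochastic (DS) metric and the Tree Mover's Distance (TMD), but the proof of this fact gives no estimate of its distortion. For graphs with at most $N$ vertices and features in $\mathbb R^d$, we show that a suitable ReLU readout gives distortion $O(N^2+Nd\log N)$ for either metric. The bound depends neither on the depth nor on the bounded feature domain. We also show that the optimal distortion in output dimension $m\ge 52Nd$ is $\exp\Theta(N^2/m+\log(Nd))$. With linear layers, the distortion with respect to TMD is exponential in the depth at every width. Our readouts are existence results and may be exponentially large.

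## 1 Introduction

An MPNN cannot distinguish two graphs that the WL test fails to separate, and some MPNNs distinguish all other pairs [2, 3]. Separation alone allows very different graphs to have almost identical embeddings. One therefore asks for bi-Lipschitz embeddings, and measures their quality by their *distortion*, the ratio of the upper and lower Lipschitz constants.

Sverdlov, Davidson, Dym and Amir [1, Theorem 3.3] proved that their FSW-GNN has finite distortion with respect to the DS metric on compact feature domains. They proved the same for TMD when the domain excludes zero. They ask for quantitative estimates, and leave open whether the distortion grows with depth.

We prove three results on these questions.

- Changing only the final multi-layer perceptron (MLP) of FSW-GNN gives distortion $O(N^2+Nd\log N)$, uniformly in the depth and the feature domain (Theorem 3.1).
- We determine the logarithm of the optimal distortion in output dimension $m$, up to absolute constant factors (Theorem 3.2).
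- A change to the configuration analyzed in [1] is necessary. Linear layers force TMD distortion exponential in the depth. For fixed $d$, output dimension $2Nd+2$ forces distortion exponential in $N$ for both metrics (Theorem 3.3).

These results describe what the architecture can represent. We do not give an efficient way to construct or evaluate the readout.

### 1.1 Related Works

**Bi-Lipschitz MPNNs.** Chuang and Jegelka [4] proved upper Lipschitz bounds with respect to TMD. Davidson and Dym [6] proved two-sided bounds in expectation over the parameters. The uniform theorem of [1] has since been used to support a stability assumption in neural graph matching [10]. We know of no earlier polynomial, depth-independent distortion bound for these metrics with continuous features.

**Multiset embeddings.** Sorting-based embeddings of multisets are bi-Lipschitz [7, 8]. The closest quantitative result is that of Dym, Wellershoff, Tsoukanis, Levy and Balan [9]. For multisets of $n$ points they obtain distortion $O(n^2)$, prove an $\Omega(\sqrt n)$ lower bound for sorted projections, and reduce the dimension by sketching. Applying such an estimate layer by layer gives a bound exponential in the number of layers.

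**Metric embeddings.** Our first construction applies Bourgain's random subsets [11] to whole pieces of the graph space. Unions of Euclidean pieces were studied in [12], and Chakarov, Mahabadi, Makarychev and Vakilian [13] recently proved Bourgain-type theorems for them. Our pieces are subsets of $\ell_1$, and we need a piecewise-linear embedding, so we give a direct argument.

Our second construction borrows volume-indexed radii from measured descent [14], the scale-by-scale use of the local lemma from [15, 16], and exponential shifts from [17]. What makes these methods applicable here is the chamber structure of the two graph metrics (Lemma 3.4).

## 2 Problem Setting

**Vertex-featured graphs.** A graph $G=(A,X)$ consists of the adjacency matrix $A$ of a simple graph on $[n]$ and features $x_1,\dots,x_n\in\Omega\subseteq\mathbb R^d$. The set of such graphs with $1\le n\le N$ is $\mathcal G_{\le N}(\Omega)$, and we abbreviate $\mathcal G=\mathcal G_{\le N}(\mathbb R^d)$. The index $0$ denotes a *blank* vertex with no neighbors and feature $x_0=0$. Throughout, $N\ge12$ and implied constants are absolute.

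**The DS metric.** Following [1], which extends [5], let
$$\rho_{\rm DS}(G,\tilde G)=|n-\tilde n|+\min_S\Big(\|AS-S\tilde A\|_1+\sum_{u,v}S_{uv}\|x_u-\tilde x_v\|_1\Big).$$
Here $S\ge0$ has row sums $1/n$ and column sums $1/\tilde n$, and the matrix norm is entrywise. This is a pseudometric that vanishes exactly on WL-equivalent pairs [1, Theorem 3.1].

**Tree Mover's Distance.** For $T\ge1$, the *padded forest* of $G$ has $N$ roots at depth $0$, labelled by the vertices of $G$ and $N-n$ blanks. A node labelled $v$ at depth less than $T$ has $N$ children, labelled by the neighbors of $v$ and by blanks.

An isomorphism between two such rooted forests, ignoring labels, pays $\|x_u-\tilde x_v\|_1$ for each matched pair of nodes with labels $u,v$. The least total cost is $\mathrm{TMD}^T(G,\tilde G)$. This unrolls the recursive definition in [1, 4], with unit depth weights. It is a pseudometric on $\mathcal G$ that vanishes on WL-equivalent pairs. Using a single root gives the Tree Distance $\mathrm{TD}^T$ between vertices.

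Below, $\rho$ is either $\rho_{\rm DS}$ or $\mathrm{TMD}^T$ for an arbitrary $T\ge1$. In formulas for $\rho_{\rm DS}$, read $T=1$.

**Distortion.** The distortion of a map $F$ into Euclidean space is the infimum of $C/c$ over all $0<c\le C$ such that
$$c\,\rho(G,H)\le\|F(G)-F(H)\|_2\le C\rho(G,H)\quad\text{for all }G,H.$$

**FSW-GNN.** The last coordinate of the Fourier Sliced-Wasserstein embedding $E_{\rm FSW}$ of a multiset is its cardinality. Each other coordinate integrates the quantile function of a linear projection of the multiset against a scaled cosine [7]. Starting from $h_v^{(0)}=x_v$, FSW-GNN iterates
$$h_v^{(t)}=\Phi^{(t)}\big(h_v^{(t-1)},\,E^{(t)}_{\rm FSW}\{h_u^{(t-1)}:u\in\mathcal N_v\}\big).$$
Its output is $\Psi(z(G))$, where $z(G)$ is an FSW embedding of the final vertex features and $\Phi^{(t)},\Psi$ are MLPs.

Take $N$ iterations, linear $\Phi^{(t)}$, and width $2Nd+2$. By [1, Theorem 3.2], for almost every choice of parameters, $z(G)=z(H)$ holds exactly when $G,H\in\mathcal G$ are WL-equivalent. We call such a map $z$ a *backbone*. For each fixed $A$, it is continuous and piecewise linear in $X$. Piecewise-linear maps always have finitely many polyhedral pieces in this paper.

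## 3 Main Contributions

**Distortion independent of depth.** Our main result leaves the message-passing layers unchanged. Only the readout depends on $\rho$.

**Theorem 3.1** (Proof in Appendix A.2). *For every backbone $z$ there is a continuous map $\Psi$, with output dimension $O(N^2d(NT+d)\log N)$, such that $\Psi\circ z$ has distortion*
$$O(N^2+Nd\log N)$$
*with respect to $\rho$ on all of $\mathcal G_{\le N}(\mathbb R^d)$. For every bounded $\Omega$, some ReLU MLP agrees with $\Psi$ on $z(\mathcal G_{\le N}(\Omega))$.*

The domain $\Omega$ may contain zero. For fixed $d$, the bound is the same $O(N^2)$ that Bourgain's theorem gives for the finitely many featureless graphs.

**Distortion versus dimension.** Let $D(m)$ be the infimum of the distortions of all maps $\mathcal G_{\le N}(\Omega)\to\mathbb R^m$, whether or not they are neural networks.

**Theorem 3.2** (Proof in Appendices A.3 and A.4). *If $[1,2]^d\subseteq\Omega\subseteq\mathbb R^d$ and $m\ge52Nd$, then*
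$$\log D(m)=\Theta\Big(\frac{N^2}{m}+\log(Nd)\Big).$$
*For every backbone $z$, the upper bound is attained by $\Psi\circ z$ for some continuous $\Psi$.*

Finite distortion requires $m\ge Nd$, by invariance of domain. Hence output dimension of order $Nd+N^2/\log(Nd)$ is necessary and sufficient for polynomial distortion. On bounded $\Omega$, ReLU MLPs approximate the readout of Theorem 3.2 uniformly, but we do not claim that they compute it exactly.

**Lower bounds.** The next theorem gives explicit obstructions.

**Theorem 3.3** (Proof in Appendix A.4). *Let $\Omega\supseteq[1,2]^d$. Put $\kappa=4$ for TMD and $\kappa=N^3$ for DS. If $\Omega\supseteq[1,N^3]^d$, one may take $\kappa=1$ for DS.*

*(a) For every $m$,*
$$D(m)\ge\max\Big\{\sqrt{Nd},\ \frac{N}{14\kappa},\ \frac1{9\kappa}\exp\Big(\frac{N^2}{1536\,m}\Big)\Big\}.$$

*(b) Every FSW-GNN with affine $\Phi^{(t)}$ and $\Psi$, of any width and with any number of iterations, has distortion at least $N(N-1)^T/(2T+2)$ with respect to $\mathrm{TMD}^T$.*

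For $T=N$ and fixed $d$, replacing the linear readout of [1] by that of Theorem 3.1 thus lowers the TMD distortion from $N^{\Omega(N)}$ to $O(N^2)$.

**From graphs to chambers.** A *chamber* is obtained by fixing $A$ and, for each coordinate $k\in[d]$, an ordering of $\{0,\dots,n\}$. It consists of all $(A,X)$ for which $x_{vk}$ is nondecreasing along the $k$-th ordering, for every $k$. The chambers $M_1,\dots,M_K$ cover $\mathcal G$, and $K\le N2^{N^2/2}((N+1)!)^d$. Set
$$L=(N+1)d,\qquad \Lambda=L+\log_2(2K)=O(N^2+Nd\log N).$$

**Lemma 3.4** (Proof in Appendix A.1). *There is a map $q:\mathcal G\to L_1[0,1)$ with the following properties.*

*(i) $\|q(G)-q(H)\|_1\le\rho(G,H)$, with equality if $G$ and $H$ share a chamber.*

*(ii) For each chamber there is a partition of $[0,1)$ into at most $L$ half-open intervals, on each of which $q(G)$ is constant for every $G$ in the chamber.*

Both upper bounds follow the same plan. If $q$ retains half of the distance between two graphs, a linear function of $q$ separates them. Otherwise no chamber is close to both graphs, and we separate them using their distances to chambers. The depth affects the lengths of the intervals in (ii), but not $K$ or $L$.

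## 4 Depth, Oversmoothing, and Oversquashing

The upper bounds also hold at the node level. The following is a quantitative counterpart of [1, Theorem 3.5].

**Corollary 4.1** (Proof in Appendix A.2). *Suppose the features $h_u^{(T)}$ are continuous and piecewise linear in $X$ and determine the computation tree of height $T$ at $u$. For bounded $\Omega$, there is a ReLU MLP $\Psi$ such that, for all vertices $u,\tilde u$ of graphs in $\mathcal G_{\le N}(\Omega)$,*
$$\frac{\mathrm{TD}^T(u,\tilde u)}{O(\Lambda)}\le\big\|\Psi(h_u^{(T)})-\Psi(h_{\tilde u}^{(T)})\big\|_2\le\mathrm{TD}^T(u,\tilde u).$$

Measured against the Tree Distance, the node outputs therefore collapse by at most a polynomial factor at any depth. The same holds for their response to a change in a distant input feature. This concerns the outputs of $\Psi$; the hidden features may still be poorly conditioned.

## 5 Conclusion

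FSW-GNN can represent either WL metric with polynomial distortion at every depth. For TMD this is impossible with linear layers, and for both metrics it requires a nearly quadratic output dimension.

Two questions remain. For fixed $d$ and unrestricted output dimension, the optimal distortion on $\mathcal G$ lies between orders $N$ and $N^2$, and we do not know the exponent. We also do not know whether a network of polynomial size can achieve polynomial distortion.

## A Proofs

### A.1 Chambers

**A common form for the metrics.** We assign to each $A$ weights $w=(w_0,\dots,w_n)$ whose sum $B$ does not depend on $A$, and write
$$\rho(G,\tilde G)=\min_{(\alpha,c)\in\mathcal C}\Big(\alpha+\sum_{u,v\ge0}c_{uv}\|x_u-\tilde x_v\|_1\Big).\tag{1}$$
Here $\mathcal C$ is a finite set depending only on $A$ and $\tilde A$, each $\alpha$ is nonnegative, and each $c$ is a coupling of $w$ and $\tilde w$.

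For TMD, $w_v$ counts the forest nodes labelled $v$, so $B=N+\dots+N^{T+1}$. We take $\alpha=0$ and let $c_{uv}$ count the matched pairs with labels $u,v$. Thus $|\mathcal C|\le(B+1)^{(N+1)^2}$.

For DS, take $w_0=0$ and $w_v=1/n$ for $v\ge1$. Let $c=S$ and $\alpha=|n-\tilde n|+\|AS-S\tilde A\|_1$. The hyperplanes $(AS-S\tilde A)_{uv}=0$ divide the feasible set into polytopes on which the objective is affine, so only their vertices are needed. Each vertex is determined by the marginal constraints and a subset of the equations $S_{uv}=0$, $(AS-S\tilde A)_{uv}=0$. Thus $|\mathcal C|\le4^{N^2}$.

In both cases $\log|\mathcal C|=O(N^2T\log N)$, and the identity matching gives
$$\rho((A,X),(A,Y))\le\sum_vw_v\|x_v-y_v\|_1.\tag{2}$$

**Proof of Lemma 3.4.** Let $Q_{G,k}:[0,B)\to\mathbb R$ be the nondecreasing step function with one step of value $x_{vk}$ and length $w_v$ for each $v$. Monotone transport is optimal on the line, so every coupling $c$ satisfies
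$$\sum_{u,v}c_{uv}|x_{uk}-\tilde x_{vk}|\ge\|Q_{G,k}-Q_{\tilde G,k}\|_1.$$
Define $q(G)$ by concatenating these $d$ functions and rescaling isometrically to $L_1[0,1)$. Summing over $k$ and using (1) gives the inequality in (i).

Within a chamber, the step belonging to $(v,k)$ occupies a fixed interval. This proves (ii). It also shows that $\|q(A,X)-q(A,Y)\|_1$ equals the right side of (2), which gives the equality in (i). ∎

**Two consequences.** By Lemma 3.4, each chamber maps isometrically into a normed space of dimension at most $L$. Comparing volumes in each chamber shows that a $\delta$-separated subset of a ball of radius $R$ in $\mathcal G$ has cardinality at most
$$K(1+4R/\delta)^L.\tag{3}$$

Next, let $u_a(G)=\inf_{G'\in M_a}\rho(G,G')$, a 1-Lipschitz function. Call a pair $G,H$ *aligned* if $\|q(G)-q(H)\|_1\ge\rho(G,H)/2$, and *crossing* otherwise. A crossing pair at distance $r$ satisfies
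$$u_a(G)+u_a(H)\ge r/4\quad\text{for every }a.\tag{4}$$
Indeed, for $G',H'\in M_a$ and $t=\rho(G,G')+\rho(H,H')$, Lemma 3.4(i) gives
$$r\le t+\|q(G')-q(H')\|_1\le2t+r/2.$$

### A.2 Distortion independent of depth

We first treat aligned pairs. The span of $q(\mathcal G)$ is finite-dimensional by Lemma 3.4(ii).

**Lemma A.1.** *There is a linear map $U$ from this span to a Euclidean space such that every $f=q(G)-q(H)$ satisfies*
$$\|f\|_1/(12\Lambda)\le\|Uf\|_2\le\|f\|_1.$$

*Proof.* The partitions in Lemma 3.4(ii) have at most $KL$ breakpoints in $(0,1)$ altogether. For a half-open dyadic interval $I$, let $b(I)$ count the breakpoints in its interior. Let $\mathcal I$ consist of

- the maximal dyadic intervals with $b=0$, and
- for each dyadic $I$ with $b(I)>0$, one half $I'$ of $I$ with $b(I')\le b(I)/2$.

Put $Uf=\Lambda^{-1/2}(\int_If)_{I\in\mathcal I}$.

The members of $\mathcal I$ containing a given point form a chain. At most one of them has $b=0$, since all such members are maximal. Along the others, $b$ at least halves at each step and starts at most at $KL/2$. The chain therefore has length at most $1+\log_2(KL)\le\Lambda$, and
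$$\sum_{I\in\mathcal I}\Big(\int_If\Big)^2\le\|f\|_1\sum_{I\in\mathcal I}\int_I|f|\le\Lambda\|f\|_1^2.$$

For the lower bound, partition $[0,1)$ at breakpoints into at most $2L$ intervals $J$ on which $f$ is constant. A longest dyadic interval $I\subseteq J$ has length at least $|J|/4$. If $b(I)>0$, a half of $I$ belongs to $\mathcal I$. If $b(I)=0$, then $I\in\mathcal I$, because its parent, if any, has an endpoint of $J$ in its interior.

So each $J$ contains some $I_J\in\mathcal I$ with $|I_J|\ge|J|/8$, and $\sum_J|\int_{I_J}f|\ge\|f\|_1/8$. By Cauchy–Schwarz, $\|Uf\|_2\ge\|f\|_1/(8\sqrt{2L\Lambda})\ge\|f\|_1/(12\Lambda)$. ∎

**Lemma A.2.** *There is a Euclidean embedding $F$ of $\mathcal G$ with distortion at most $63\Lambda$. Moreover, $\mathcal G$ is covered by $P$ closed polyhedra on which $F$ is affine, where $\log P=O(N^2d(NT+d)\log N)$.*

*Proof.* Let $\ell=\lceil\log_2K\rceil\le\Lambda$. Choose $j\in[\ell]$ uniformly, and form $R\subseteq[K]$ by including each index independently with probability $2^{-j}$. Put $f_R=\min_{a\in R}u_a$, with $f_\emptyset=0$, and define
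$$V(G)=\big(\sqrt{\Pr(R)}\,f_R(G)\big)_{R\subseteq[K]},\qquad F=(Uq,V).$$
Both components of $F$ are 1-Lipschitz.

*Distortion.* Let $r=\rho(G,H)$. If the pair is aligned, $Uq$ separates it by at least $r/(24\Lambda)$.

If it is crossing, fix $0\le t<r/8$. The sets $\{a:u_a(G)\le t\}$ and $\{a:u_a(H)\le t\}$ are nonempty, and they are disjoint by (4). Let $b\ge2$ be the size of their union. With probability $1/\ell$ we have $2^{j-1}<b\le2^j$. Given this, $R$ contains exactly one element of the union with probability
$$b2^{-j}(1-2^{-j})^{b-1}\ge1/(2e).$$
In that event $t$ lies between $f_R(G)$ and $f_R(H)$. Integrating over $t$ gives
$$\|V(G)-V(H)\|_2\ge\mathbb E|f_R(G)-f_R(H)|\ge\frac r{16e\ell}\ge\frac r{44\Lambda}.$$
Hence the distortion is at most $44\sqrt2\,\Lambda\le63\Lambda$.

*Linear pieces.* Fix $G=(A,X)\in M_a$, a chamber $M_{a'}$, and one term $(\alpha,c)$ of (1). We claim that the infimum of this term over feature matrices $Y$ in $M_{a'}$ is attained with $y_{vk}\in\{x_{0k},\dots,x_{nk}\}$ for all $v,k$.

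Suppose coordinate $k$ of $Y$ takes a value outside this set. Move all entries with that value together until they meet an element of the set or another entry. The ordering is preserved, and the cost is affine along the way, so one direction does not increase it. If there is nothing to meet on one side, moving toward the other side does not increase it. Each move reduces the number of distinct values outside the set, which proves the claim.

Each $|x_{uk}-x_{vk}|$ is linear on $M_a$. Consequently there is a list of at most
$$p=K(N+1)^{Nd}\max|\mathcal C|$$
affine functions such that, at each point of $M_a$, every $f_R$ with $R\ne\emptyset$ equals one of them.

The hyperplanes on which two distinct listed functions agree divide the interior of $M_a$ into at most $p^{2Nd}$ open cells. By continuity, $f_R$ equals a single listed function on each cell and on its closure. Since $q$ is linear on $M_a$, we may take $P=Kp^{2Nd}$. ∎

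To reduce the dimension, we use a standard Gaussian projection argument.

**Lemma A.3.** *Consider $P$ subspaces of a Euclidean space, each of dimension at most $k$, and let $m\ge2k\ge2$. There is a linear map $\Gamma$ into $\mathbb R^m$ such that, on their union,*
$$\|v\|_2/O(P^{4/m})\le\|\Gamma v\|_2\le\|v\|_2.$$

*Proof.* Let $\Gamma$ have independent centered Gaussian entries of variance $1/m$. Put $p=(4P)^{2/m}$, $s=3\sqrt p$ and $\eta=1/(9eps)$. For a unit vector $v$, the chi-square tail bounds give
$$\Pr(\|\Gamma v\|_2\ge s)\le(s^2e^{1-s^2})^{m/2},\qquad\Pr(\|\Gamma v\|_2\le\eta)\le(e\eta^2)^{m/2}.$$
Apply the first bound to $1/2$-nets of the $P$ unit spheres, each of size at most $5^{m/2}$. Apply the second to $\eta/(4s)$-nets, each of size at most $(9s/\eta)^{m/2}$. In each case the total failure probability is at most $Pp^{-m/2}=1/4$.

On success, $\eta/2\le\|\Gamma v\|_2\le2s$ on all the spheres. The ratio of these bounds is $324ep^2=O(P^{4/m})$, and we rescale. ∎

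**Lemma A.4.** *Let $z$ be a backbone and let $F:\mathcal G\to\mathbb R^m$ be Lipschitz with respect to $\rho$. Then $F=\Psi\circ z$ for a continuous $\Psi$. If $F$ is piecewise linear and $\Omega$ is bounded, a ReLU MLP agrees with $\Psi$ on $z(\mathcal G_{\le N}(\Omega))$.*

*Proof.* Since $z(G)=z(H)$ implies $\rho(G,H)=0$, the formula $\Psi(z(G))=F(G)$ defines $\Psi$ on $\Sigma=z(\mathcal G)$.

Suppose first that $F$ is piecewise linear. Cover $\mathcal G$ by finitely many closed polyhedra $Q$ on which both $F$ and $z$ are affine. On each closed polyhedron $z(Q)$, the map $\Psi$ preserves convex combinations, so it is affine. Thus $\Psi$ is continuous on the closed set $\Sigma$, and it extends by Tietze's theorem.

A general Lipschitz $F$ is a Lipschitz function of the bi-Lipschitz embedding in Lemma A.2. Its $\Psi$ is therefore also continuous on $\Sigma$ and extends in the same way.

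For the last claim, enlarge $\Omega$ to a cube and restrict the $Q$ accordingly, so that the sets $z(Q)$ are polytopes. Take a cube containing them in its interior, cut it by all their defining hyperplanes, and subdivide barycentrically. Each $z(Q)$ is then a subcomplex.

Interpolate linearly, using $\Psi$ at vertices in $\bigcup z(Q)$ and zero at all other vertices, and extend by zero outside the cube. The result is continuous, piecewise linear, and equal to $\Psi$ on each $z(Q)$. Every continuous piecewise-linear function on a Euclidean space is computed exactly by a ReLU MLP [19, Theorem 2.1]. ∎

**Proof of Theorem 3.1.** For $F$ as in Lemma A.2, the differences $F(G)-F(H)$ lie in $P^2$ subspaces of dimension at most $2(Nd+1)\le2L$. Apply Lemma A.3 with $m=4L+\lceil\log_2P\rceil$. Then $\Gamma F$ is piecewise linear and has distortion $O(\Lambda)$. Lemma A.4 supplies $\Psi$. ∎

**Proof of Corollary 4.1.** Work with rooted graphs, and include the root in the data defining a chamber. This multiplies $K$ by at most $N$. Equations (1) and (2) hold for $\mathrm{TD}^T$, with $w_v$ counting labels in a single padded tree. Beyond these equations and the triangle inequality, the proof above used only that $z$ is continuous and piecewise linear and that equal values of $z$ imply distance zero. These properties hold for $h_u^{(T)}$ by assumption. ∎

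### A.3 Small output dimension

**Lemma A.5.** *Let $m\ge24L$ and $\tau=C_0\Lambda^2K^{8/m}$, where $C_0$ is a sufficiently large absolute constant. There is $F:\mathcal G\to\mathbb R^m$ such that $\|F(G)-F(H)\|_\infty$ is at most $4\Lambda\rho(G,H)$ for all pairs, and at least $\rho(G,H)/(8\tau^2)$ for crossing pairs.*

*Proof.* It suffices to construct $F$ on each finite set $\mathcal F\subset\mathcal G$. Indeed, after normalizing $F$ to vanish at a fixed graph, each value lies in a compact set and the required inequalities are closed conditions, so Tychonoff's theorem applies.

*Step 1: active scales.* For $1\le j\le\log_2K$, let $r_j(G)$ be the $2^j$-th smallest of $u_1(G),\dots,u_K(G)$. Each $r_j$ is 1-Lipschitz. A *scale* is an integer power $s$ of $\tau$. Put
$$\mathcal F_s=\{G\in\mathcal F:\ s\le r_j(G)\le9\tau s\text{ for some }j\}.$$
Only finitely many of these sets are nonempty, and we use only those scales.

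Consider a crossing pair at distance $r$, with $8s\le r<8\tau s$. We claim that one of its members lies in $\mathcal F_s$. By (4), the nonempty sets
$$\mathcal A_G=\{a:u_a(G)<r/8\},\qquad\mathcal A_H=\{a:u_a(H)<r/8\}$$
are disjoint. Say $|\mathcal A_G|\le|\mathcal A_H|$, and choose $j$ with $|\mathcal A_G|<2^j\le2|\mathcal A_G|$. Then $r_j(G)\ge r/8$. Also $u_a(G)<9r/8$ on $\mathcal A_G\cup\mathcal A_H$, so $r_j(G)\le9r/8$. Hence $G\in\mathcal F_s$.

*Step 2: the upper bound.* Let $\mathcal Z_s$ be a maximal $s/4$-separated subset of $\mathcal F_s$. For numbers $\xi_{Z,i}\ge0$, chosen separately at each scale, define
$$g_{s,i}(G)=\max_{Z\in\mathcal Z_s}\Big(\frac s4+\min\Big\{\xi_{Z,i},\frac s4\Big\}-\rho(G,Z)\Big)_+,\qquad i\in[m].$$
Put $F_s=\sum_{s'\ge s}g_{s'}$ and $F=\sum_sg_s$.

Each $g_{s,i}$ is 1-Lipschitz with values in $[0,s/2]$. If $g_s(G)\ne0$, then $s/2\le r_j(G)\le10\tau s$ for some $j$. As $\tau>20$, this permits at most two scales for each $j$. So at most $4\Lambda$ scales contribute to any pair, and every coordinate of $F$ and of $F_s$ is $4\Lambda$-Lipschitz.

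*Step 3: one scale.* We choose the $\xi_{Z,i}$ from the largest scale to the smallest. Suppose the scales above $s$ are fixed. Let the variables at scale $s$ be independent exponentials of rate $\lambda/s$, where $\lambda=12\Lambda+4\ln\tau$.

Put $\delta=s/(4\Lambda\tau)$. Take a maximal $\delta$-separated set $\mathcal X\subseteq\mathcal F_s$, and extend it to a maximal $\delta$-separated set $\mathcal Y\subseteq\mathcal F$. For each $(G,H)\in\mathcal X\times\mathcal Y$ with $7s\le\rho(G,H)\le9\tau s$, define the bad event
$$\|F_s(G)-F_s(H)\|_\infty<4s/\tau.$$

The value $g_s(G)$ depends only on centers $Z$ with $\rho(G,Z)<s/2$. There are at most $K9^L\le e^{3\Lambda}$ of these by (3), and none affects $g_s(H)$. Condition on the variables of all other centers. The bad event then requires each $g_{s,i}(G)$ to lie in a specified interval $(t_i,t_i+8s/\tau)$.

Fix $i$. The probability that some relevant $\xi_{Z,i}$ exceeds $s/4$ is at most $e^{3\Lambda-\lambda/4}=1/\tau$. Otherwise
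$$g_{s,i}(G)=\max_Z(\beta_Z+\xi_{Z,i}),\qquad\beta_Z=s/4-\rho(G,Z),$$
where the maximum is over the relevant centers. Here we used that some $\beta_Z$ is positive, by maximality of $\mathcal Z_s$.

Order these centers, and condition on the first $Z$ with $\beta_Z+\xi_{Z,i}>t_i$. For the maximum to lie in the interval, this term must exceed $t_i$ by less than $8s/\tau$. By memorylessness, that has probability at most $8\lambda/\tau$. The coordinates are independent, so for large $C_0$ the bad event has probability at most
$$\big((8\lambda+1)/\tau\big)^m\le\tau^{-m/2}.$$

If another bad event shares a variable with this one, both of its graphs lie within $19\tau s$ of $G$. By (3), this ball contains at most $K(1+304\Lambda\tau^2)^L\le K\tau^{3L}$ points of $\mathcal Y$. Each event thus shares variables with at most $K^2\tau^{6L}$ events, including itself.

The local lemma [20] states that all events can be avoided if $e$ times this count times the probability bound is at most $1$. This holds because
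$$eK^2\tau^{6L-m/2}\le eK^2\tau^{-m/4}\le1.$$
Fix a choice that avoids all bad events.

*Step 4: the lower bound.* Take a crossing pair with $8s\le\rho(G,H)<8\tau s$ and $G\in\mathcal F_s$. Move $G$ into $\mathcal X$ and $H$ into $\mathcal Y$, each by less than $\delta$. Steps 2 and 3 give
$$\|F_s(G)-F_s(H)\|_\infty\ge4s/\tau-8\Lambda\delta=2s/\tau.$$
Smaller scales change this difference by at most $\sum_{s'<s}s'/2\le s/\tau$. Therefore $\|F(G)-F(H)\|_\infty\ge s/\tau\ge\rho(G,H)/(8\tau^2)$. ∎

**Proof of the upper bound in Theorem 3.2.** Put $m_1=\min\{\lfloor m/2\rfloor,24\lceil\Lambda\rceil\}$. Since $m\ge52Nd\ge48L$, we have $m_1\ge24L$.

The vectors $U(q(G)-q(H))$ lie in $K^2$ subspaces of dimension at most $2L$. Lemmas A.1 and A.3 give a 1-Lipschitz map $\Gamma Uq:\mathcal G\to\mathbb R^{m_1}$ that contracts aligned pairs by a factor of at most $O(\Lambda K^{8/m_1})$.

Concatenate it with the map of Lemma A.5 in dimension $m_1$. The result has upper Lipschitz constant $O(\Lambda^{3/2})$ and distortion $O(\Lambda^{11/2}K^{16/m_1})$. Now $K^{1/m_1}\le\max\{2,K^{3/m}\}$ and $(\log K)/m=O(N^2/m+\log N)$, so the logarithm of the distortion is $O(N^2/m+\log(Nd))$. Lemma A.4 supplies $\Psi$. ∎

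### A.4 Lower bounds

**Lemma A.6.** *With $\Omega$ and $\kappa$ as in Theorem 3.3, a Hamming cube of dimension $\nu\ge N^2/192$ embeds into $(\mathcal G_{\le N}(\Omega),\rho)$ with distortion at most $\kappa$.*

*Proof.* We modify the usual two-fold lift of a graph. Let $k=\lfloor N/12\rfloor\ge N/24$. Take the complete bipartite graph with sides $\{1,\dots,3k\}$ and $\{3k+1,\dots,6k\}$. According to $i+j\bmod3$, divide its edges $ij$ into three $k$-regular classes, called *full*, *fixed* and *free*. There are $\nu=3k^2$ free edges.

For signs $\sigma\in\{\pm1\}^\nu$ on the free edges, the graph $G_\sigma$ has the $n=12k$ vertices $(i,s)$ with $s=\pm1$. Its edges are as follows.

- A full edge $ij$ joins both vertices over $i$ to both vertices over $j$.
- A fixed edge $ij$ joins $(i,s)$ to $(j,s)$.
- A free edge $ij$ joins $(i,s)$ to $(j,s\sigma_{ij})$.

Thus $G_\sigma$ is regular of degree $\Delta=4k$.

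The feature of $(i,s)$ has first coordinate $1+\varepsilon(4ki+s)$ and all other coordinates equal to $1$. These features lie in $[1,2]^d$ if $\varepsilon=N^{-2}$, and in $[1,N^3]^d$ if $\varepsilon=2\Delta$. The two features over $i$ are at distance $2\varepsilon$ from each other, and at distance at least $2\varepsilon k$ from all other features and from zero.

Suppose $\sigma$ and $\sigma'$ differ on $h$ edges, of which $h_i\le k$ meet $i$.

*The DS metric.* We have $\|A-A'\|_1=8h$, so $S=I/n$ costs $8h/n$. Any feasible $S$ with off-diagonal mass $\theta$ satisfies $\|S-I/n\|_1=2\theta$, and hence
$$\|AS-SA'\|_1\ge8h/n-4\Delta\theta.$$
Its feature cost is at least $2\varepsilon\theta$. With $\gamma=\varepsilon/(2\Delta)\le1$, its total cost is therefore at least
$$\gamma(8h/n-4\Delta\theta)+2\varepsilon\theta=8\gamma h/n.$$
The distortion is at most $1/\gamma$. This is at most $N^3$ for the first choice of $\varepsilon$ and equals $1$ for the second.

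*TMD, upper bound.* Suppose $h=1$. Match the roots identically. Recursively match children over the same index $j$, using equal labels along full edges, and match blanks to blanks. Let $b_t$ count the matched pairs at depth $t$ with different labels, so that $b_0=0$.

Such a pair has at most $\Delta/2$ mismatched pairs of children. A pair with equal labels has one if it lies over an endpoint of the changed edge, and none otherwise. Each vertex labels $\Delta^t$ nodes at depth $t$, so
$$b_{t+1}\le(\Delta/2)b_t+4\Delta^t.$$
By induction $b_t\le8\Delta^{t-1}$, and the cost is $2\varepsilon\sum_{t=1}^Tb_t\le32\varepsilon\Delta^{T-1}$. For general $h$, the triangle inequality gives $\mathrm{TMD}^T\le32\varepsilon\Delta^{T-1}h$.

*TMD, lower bound.* Fix any forest isomorphism. A node at depth $T-1$ labelled $(i,s)$, together with its children, costs at least $2\varepsilon h_i$:

- If its partner is blank or lies over another index, the node itself costs at least $2\varepsilon k$.
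- If its partner is labelled $(i,s)$, then $h_i$ of its children have labels absent among the partner's children.
- If its partner is labelled $(i,-s)$, the same holds for its $k$ children along fixed edges.

These groups of nodes are disjoint, and $\sum_ih_i=2h$. Hence $\mathrm{TMD}^T\ge8\varepsilon\Delta^{T-1}h$. With $\varepsilon=N^{-2}$, the cube therefore embeds with distortion at most $4$. ∎

**Proof of Theorem 3.3(a).** Enflo's theorem [18] states that every Euclidean embedding of the $\nu$-dimensional Hamming cube has distortion at least $\sqrt\nu$. With Lemma A.6, this gives $D(m)\ge N/(14\kappa)$.

Next take edgeless graphs on $N$ vertices with features $x_{vk}=1+(3v-1\pm1)/(3N)$, for all choices of the $Nd$ signs. They share a chamber, and their vertices have equal weights. Equality holds in (2) within a chamber, so they form a scaled Hamming cube of dimension $Nd$. Hence $D(m)\ge\sqrt{Nd}$.

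Finally, by Hoeffding's inequality, a Hamming ball of radius $\nu/4$ contains at most an $e^{-\nu/8}$ fraction of the cube. Greedy selection gives at least $e^{\nu/8}$ points with pairwise distances in $[\nu/4,\nu]$. Apply Lemma A.6 and then a map into $\mathbb R^m$ of distortion $D$. The images have pairwise distances in $[a,4\kappa Da]$ for some $a>0$. Comparing volumes gives
$$e^{\nu/8}\le(1+8\kappa D)^m\le(9\kappa D)^m,$$
which is the third bound. ∎

**Proof of the lower bound in Theorem 3.2.** Part (a) gives $\ln D(m)\ge\frac12\ln(Nd)$. Since $9\kappa\le N^4$, it also gives
$$\frac{N^2}{1536\,m}\le\ln D(m)+4\ln N\le9\ln D(m).$$
Together these give $\ln D(m)=\Omega(N^2/m+\ln(Nd))$. ∎

**Proof of Theorem 3.3(b).** Let $G_{n,x}$ be the complete graph on $n\ge2$ vertices with every feature equal to $x\in[1,2]^d$. An FSW embedding maps $p\ge1$ copies of a vector $h$ to $(Wh,p)$, where the matrix $W$ does not depend on $p$.

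By induction over the layers, an FSW-GNN with affine $\Phi^{(t)}$ and $\Psi$ maps $G_{n,x}$ to $W'x+b_n$, with $W'$ independent of $n$. For fixed $x\ne y$, the distance between the outputs for $G_{n,x}$ and $G_{n,y}$ is therefore the same for $n=2$ and $n=N$.

The graphs $G_{n,x}$ and $G_{n,y}$ share a chamber, so
$$\mathrm{TMD}^T(G_{n,x},G_{n,y})=n\sum_{t=0}^T(n-1)^t\,\|x-y\|_1.$$
The ratio of these distances for $n=N$ and $n=2$ is at least $N(N-1)^T/(2T+2)$, and the distortion is at least this ratio. ∎
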